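# How fast may the spread close? Sharp liquidity thresholds for price manipulation in two-sided order books

Claude

*Autonomous unpublished manuscript*

**Abstract.** A block-shaped order book with time-varying depth cannot be manipulated if the spread opened by a trade closes at the rate at which price impact decays. Without a spread, any sufficiently rapid rise in depth can be exploited. We study the regime in between, with linear impact and exponential recovery. The spread closes at rate $\eta$, the price reverts at a slower rate $\rho$, and the opposite quote closes a share $p$ of the temporary gap. We compute in closed form the largest factor $R_*$ by which the temporary impact coefficient may vary without permitting price manipulation, for any profile and any horizon. For $p\ge 1/2$ this threshold is reached by a pump-and-dump strategy across one jump in liquidity. For $p<1/2$ no single jump reaches it, but wash trades under oscillating liquidity do. The sufficient condition extends to trends, random liquidity and completely monotone decay. For $p=1$ and continuous profiles, we place the threshold for transaction-triggered manipulation between two explicit bounds.

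## 1 Introduction

A large market order widens the bid-ask spread and displaces the price. These two effects need not disappear at the same speed, and either side of the book can close the spread. Xu et al. (2016) report that after very aggressive buy orders the spread is restored mainly by new sell orders, while after milder ones new buy orders contribute more.

This matters for price manipulation when depth varies over time. Fruth, Schöneborn and Urusov (2014), henceforth FSU, compare two versions of the order book of Obizhaeva and Wang (2013). In their *dynamic spread model*, the spread closes at exactly the resilience rate $\rho$, and no liquidity profile allows manipulation. In their *zero spread model*, the spread closes instantly, and manipulation occurs once the temporary impact coefficient $K$ satisfies $K'+2\rho K<0$ somewhere. They conclude that a widening spread protects the market. We ask how much protection is left when the spread closes at a finite rate $\eta>\rho$.

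The answer is a critical ratio $R_*$ (Theorem 3.1). If $\sup K/\inf K\le R_*$, there is no price manipulation, however abruptly and however often liquidity changes. For every larger ratio, some smooth profile can be manipulated on some horizon. When only the opposite quote moves to close the spread, the model has the same ask dynamics for buy programs as that of FSU, and
$$
R_*=\Big(\frac{\eta+\rho}{\eta-\rho}\Big)^{2}\Big(\frac{(\eta+\rho)^2}{4\eta\rho}\Big)^{2\rho/(\eta-\rho)} .
$$
When both quotes contribute equally,
$$
R_*=\Big(\frac{\sqrt\eta+\sqrt\rho}{\sqrt\eta-\sqrt\rho}\Big)^{2}.
$$
Equal contribution is also the point at which the most dangerous liquidity pattern changes from a single jump to rapid oscillation (Proposition 3.2). Against sustained exponential growth of depth, a spread with $\eta>\rho$ only delays manipulation: the critical growth rate is $2\rho$, as if there were no spread (Corollary 6.2).

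Price manipulation was formalized by Huberman and Stanzl (2004), and its transaction-triggered form by Alfonsi, Schied and Slynko (2012). Gatheral (2010) and Lee (2026) study it for nonlinear transient impact. For time-varying liquidity, criteria are given by FSU, by Alfonsi and Infante Acevedo (2014) for general book shapes, and by Palmari, Lillo and Eisler (2024) for instantaneous and permanent impact. Ackermann, Kruse and Urusov (2021) treat random depth. These criteria concern models with a single price. Bank and Fruth (2014) solve the pure buying problem for general profiles. Bank and Voß (2019) and Bank and Dolinsky (2019) have a trading-dependent spread, but their mid-price impact has a constant coefficient and does not decay. We know of no earlier threshold for the regime between the two models of FSU.

The cost functional in this regime is not convex, and we must control it for all profiles at once. We do so through a pathwise bound on the ratio of gross gains to gross losses, a quantity whose role in asset pricing goes back to Bernardo and Ledoit (2000). The proof places a positive semidefinite kernel between the kernels for trades of equal and of opposite sign. This resembles the consistent prices of Jouini and Kallal (1995) and the multipliers of Zames and Falb (1968). The kernel itself is suggested by the extension problem of Nehari (1957). No theorem from these four papers is used.

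Section 2 sets up the model and Section 3 states the threshold. Sections 4 and 5 prove that it is sufficient and sharp. Section 6 adds trends and randomness, Section 7 treats transaction-triggered manipulation, and Section 8 gives examples.

## 2 Model description

### 2.1 Order book and price impact

Fix $0<\rho<\eta$, $p\in(0,1]$ and a permanent impact coefficient $\gamma\ge0$. Define the even functions
$$
G(\tau)=pe^{-\rho|\tau|}+(1-p)e^{-\eta|\tau|},\qquad H(\tau)=p\big(e^{-\rho|\tau|}-e^{-\eta|\tau|}\big).
$$
Note that $0\le H\le G$, $G(0)=1$ and $H(0)=0$.

The book is block-shaped with depth $1/(\gamma+K_t)$ and is undisturbed at time $0$. At time $s+\tau$, a purchase of $\xi$ shares made at time $s$ has raised
$$
\text{the ask by }\big(\gamma+K_sG(\tau)\big)\xi,\qquad
\text{the bid by }\big(\gamma(1-e^{-\eta\tau})+K_sH(\tau)\big)\xi .
$$
Sales act symmetrically, and the effects of different orders add up.

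Thus a purchase does not move the bid at once, and the spread it opens decays like $e^{-\eta\tau}$. The bid closes a share $p$ of the temporary gap and the ask closes the rest. The level at which they meet reverts at rate $\rho$. Setting $\eta=\rho$ gives the dynamic spread model of FSU with constant resilience. For $p=1$, the limit $\eta\to\infty$ gives their zero spread model.

**Assumption 2.1 (Standing assumptions).** The filtration satisfies the usual conditions. The unaffected quotes $A^u\ge B^u$ are càdlàg $\mathcal H^1$-martingales with deterministic initial values. Cumulative purchases and sales are bounded, adapted, nondecreasing càglàd processes. We identify them with random measures $\mu$ and $\nu$ on $[0,T]$, and the net purchase $x=\mu([0,T])-\nu([0,T])$ is deterministic. The profile $K$ is Borel, bounded and bounded away from zero. It is deterministic except in Theorem 6.1(ii).

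### 2.2 Execution costs

A block order pays the average of the quotes before and after its execution. Summing over all pairs of trades gives the total cost
$$
\mathcal C(\mu,\nu)=\int A^u\,d\mu-\int B^u\,d\nu+\frac\gamma2x^2+\gamma\iint e^{-\eta|t-s|}\mu(ds)\nu(dt)+J_K(\mu,\nu), \tag{1}
$$
where
$$
\begin{aligned}
J_K(\mu,\nu)={}&\frac12\iint K_{s\wedge t}\,G(t-s)\,\big[\mu(ds)\mu(dt)+\nu(ds)\nu(dt)\big]\\
&-\iint K_{s\wedge t}\,H(t-s)\,\mu(ds)\nu(dt).
\end{aligned}
$$

**Definition 2.2.** A *round trip* is a strategy with $x=0$. The model admits *price manipulation* if some round trip has $\mathbb E\,\mathcal C<0$. It admits *transaction-triggered price manipulation* if some strategy with $x\ge0$ has lower expected cost than the infimum over pure buying strategies with the same $x$, or if the symmetric statement holds for selling.

For $x\ge0$, let $U_K(x)$ be the infimum of $J_K(\mu,0)$ over deterministic $\mu$ of mass $x$.

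**Lemma 2.3 (Reduction to temporary impact).**

(a) If $\mathbb E J_K\ge0$ for all strategies, there is no price manipulation. If $J_K(\mu,\nu)\ge U_K(x)$ for all deterministic strategies with $x\ge0$, there is no transaction-triggered price manipulation.

(b) If a deterministic strategy has $x\ge0$ and $J_K(\mu,\nu)<U_K(x)$, then the profile $cK$ admits transaction-triggered price manipulation for all large $c$. For $x=0$ it admits price manipulation. If $\gamma=0$, one can take $c=1$.

(c) Let $K$ be bounded on $[0,\infty)$. If some deterministic strategy has $J_K<0$, then so does a deterministic round trip on a longer horizon.

*Proof.* By integration by parts, the first two terms of (1) have expectation $A^u_0x+\mathbb E\int(A^u-B^u)\,d\nu$. The last expectation and the double integral in (1) are nonnegative, and both vanish when $\nu=0$. Together with the symmetry between buying and selling, this proves (a).

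For (b), note that $J_{cK}=cJ_K$. For large $c$ the saving therefore exceeds the double integral in (1). Now multiply the strategy by a large constant. The net saving grows quadratically and the cost of the unaffected spread grows only linearly.

For (c), close the position at constant speed during $[T,T+L]$. Since $G$ and $H$ are integrable, this changes $J_K$ by $O(1/L)$. ∎

## 3 Market manipulation

Put
$$
d=p(\eta-\rho),\qquad u=\rho+d,\qquad v=\eta-d .
$$
Define $\kappa$ and $\tau_*$ by
$$
\begin{aligned}
p\le\tfrac12:&\qquad \kappa=\sqrt{\rho(\rho+2d)}, &&\tau_*=0,\\
p\ge\tfrac12:&\qquad \kappa=\sqrt{\rho\eta u/v}, &&\tau_*=\frac1{\eta-\rho}\log\frac{\eta(\kappa+\rho)^2}{\rho(\kappa+\eta)^2}.
\end{aligned}
$$
At $p=1/2$, both lines give $\kappa=\sqrt{\rho\eta}$ and $\tau_*=0$. For $p>1/2$ we have $\sqrt{\rho\eta}<\kappa\le\eta$ and hence $\tau_*>0$. Moreover, $\kappa=\eta$ only for $p=1$. Finally set
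$$
\lambda=\frac{\kappa-\rho}{\kappa+\rho}\,e^{-\rho\tau_*}\in(0,1),\qquad R_*=R_*(p,\rho,\eta)=\lambda^{-2}. \tag{2}
$$
The number $R_*$ depends only on $p$ and $\eta/\rho$.

**Theorem 3.1 (Critical liquidity ratio).** Consider the model of Section 2, with any $\gamma\ge0$.

(i) If $\sup K/\inf K\le R_*$, then $J_K\ge0$ for every strategy and every horizon. In particular, there is no price manipulation.

(ii) For every $R>R_*$, there are a horizon $T$ and a smooth profile with $\sup K/\inf K\le R$ that admits price manipulation. If $p>1/2$, this profile can be chosen nonincreasing.

For $\gamma=0$, the ratio in the theorem is that of the largest to the smallest depth. The next result shows that the two formulas for $\kappa$ reflect two different mechanisms.

**Proposition 3.2 (Profiles with one jump).** Consider profiles that take one value up to some time and another value afterwards.

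(i) If $p\ge1/2$, then for every $R>R_*$ some such profile with ratio $R$ admits price manipulation on some horizon.

(ii) If $p<1/2$, there is $R_1>R_*$ such that no such profile with ratio at most $R_1$ admits price manipulation.

## 4 Gains and losses

We measure each trade by the temporary price move it causes, that is, by $\alpha=K\mu$ and $\beta=K\nu$. Let $\chi=1_{(0,\infty)}+\frac12 1_{\{0\}}$. For any finite nonnegative measures $\alpha,\beta$ on $[0,T]$, define the signed measure
$$
\begin{aligned}
C(dt)={}&\Big(\int\chi(t-s)\big[G(t-s)\alpha(ds)-H(t-s)\beta(ds)\big]\Big)\alpha(dt)\\
&+\Big(\int\chi(t-s)\big[G(t-s)\beta(ds)-H(t-s)\alpha(ds)\big]\Big)\beta(dt).
\end{aligned}
$$
This is the flow of impact costs of the strategy $(\alpha,\beta)$ in a book of unit depth. Its positive part $C^+$ records losses and its negative part $C^-$ records gains. For every bounded Borel function $w$,
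$$
\int w\,dC=\frac12\iint w_{s\vee t}\Big[G(t-s)\,(\alpha\otimes\alpha+\beta\otimes\beta)-H(t-s)\,(\alpha\otimes\beta+\beta\otimes\alpha)\Big](ds,dt). \tag{3}
$$
Since $K_sK_t/K_{s\vee t}=K_{s\wedge t}$, it follows that
$$
J_K(\mu,\nu)=\int K_t^{-1}\,C(dt). \tag{4}
$$

**Theorem 4.1 (Gain–loss inequality).** For all $\alpha,\beta$ as above and every interval $I$ of the form $[0,t]$ or $[0,t)$,
$$
C^+(I)\ge R_*\,C^-(I).
$$

*Proof of Theorem 3.1(i).* If $k\le K\le kR_*$, then (4) gives
$$
J_K\ge \frac{C^+([0,T])}{kR_*}-\frac{C^-([0,T])}{k}\ge0 .
$$
Now apply Lemma 2.3(a). ∎

We write $\hat f(\omega)=\int e^{-i\omega\tau}f(\tau)\,d\tau$, and likewise for measures. If $f$ is continuous and both $f$ and $\hat f$ are integrable, then for finite signed measures $\zeta,\zeta'$ we have
$$
\langle\zeta,\zeta'\rangle_f:=\iint f(t-s)\,\zeta(ds)\zeta'(dt)=\frac1{2\pi}\int\hat f\,\hat\zeta\,\overline{\hat\zeta'}\,d\omega. \tag{5}
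$$
With $Q(\omega)=(\rho^2+\omega^2)(\eta^2+\omega^2)$,
$$
\hat G(\omega)=\frac{2p\rho}{\rho^2+\omega^2}+\frac{2(1-p)\eta}{\eta^2+\omega^2}=\frac{2(\rho\eta u+v\omega^2)}{Q(\omega)} . \tag{6}
$$
Theorem 4.1 rests on the following construction.

**Lemma 4.2 (An intermediate kernel).** There is a continuous integrable function $\Phi\colon\mathbb R\to\mathbb R$ with the following properties.

(a) For $\tau\ge0$, we have $H(\tau)\le\Phi(\tau)\le G(\tau)$ and $\lambda^2H(\tau)\le\Phi(-\tau)\le\lambda^2G(\tau)$.

(b) $|\hat\Phi|\le\lambda\hat G$.

(c) $\Phi(\tau)=H(\tau)$ for $\tau\ge\tau_*$.

If $p<1/2$, the inequality in (b) is strict for $\omega\ne0$. If $p>1/2$, then
$$
\hat\Phi(\omega)=\lambda\,e^{-i\omega\tau_*}\,\frac{\kappa-i\omega}{\kappa+i\omega}\,\hat G(\omega). \tag{7}
$$

*Proof of Theorem 4.1.* Restricting $\alpha$ and $\beta$ to $I$ restricts $C$ to $I$, so it suffices to treat $I=[0,T]$. Let $P,N$ be a Hahn decomposition for $C$. Put $w=\lambda^2$ on the positive set $P$ and $w=1$ on the negative set $N$. We have to show that $\int w\,dC\ge0$.

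Define a symmetric kernel by
$$
M(s,t)=\begin{cases}\lambda^2G(t-s),&s,t\in P,\\ G(t-s),&s,t\in N,\\ \Phi(t-s),&s\in P,\ t\in N.\end{cases}
$$
For $s\in P$ and $t\in N$, the weight $w_{s\vee t}$ equals $1$ if $t>s$ and $\lambda^2$ if $t<s$. By Lemma 4.2(a) and $H\le G$, we therefore have
$$
w_{s\vee t}H(t-s)\le M(s,t)\le w_{s\vee t}G(t-s)\qquad\text{for all }s,t.
$$
In (3), use the upper bound on pairs of trades of equal sign and the lower bound on pairs of opposite sign. Let $\zeta=\alpha-\beta$, and let $\zeta_P,\zeta_N$ be its restrictions to $P,N$. Then
$$
\begin{aligned}
2\int w\,dC&\ge\iint M\,d\zeta\,d\zeta
=\lambda^2\langle\zeta_P,\zeta_P\rangle_G+\langle\zeta_N,\zeta_N\rangle_G+2\langle\zeta_P,\zeta_N\rangle_\Phi\\
&\ge\frac1{2\pi}\int\hat G\,\big(\lambda|\hat\zeta_P|-|\hat\zeta_N|\big)^2d\omega\ge0,
\end{aligned}
$$
where the second line uses (5) and Lemma 4.2(b). ∎

*Proof of Lemma 4.2.* **Case $p\le1/2$.** Set $\Phi(\tau)=H(\tau)$ for $\tau\ge0$ and $\Phi(\tau)=\lambda^2H(\tau)$ for $\tau\le0$. Properties (a) and (c) are immediate. The definition of $\kappa$ gives
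$$
\lambda+\lambda^{-1}=\frac{2(\kappa^2+\rho^2)}{\kappa^2-\rho^2}=\frac{2u}{d}. \tag{8}
$$
We have $\hat\Phi=h+\lambda^2\bar h$, where
$$
h(\omega)=\int_0^\infty e^{-i\omega\tau}H(\tau)\,d\tau=\frac{d\,\big[\rho\eta-\omega^2-i\omega(\rho+\eta)\big]}{Q(\omega)} .
$$
Use (6), (8) and the identities $u+v=\rho+\eta$ and $u^2-d^2=\rho(2u-\rho)$. They yield
$$
\begin{aligned}
\frac{Q^2}4\Big(\hat G^2-\frac{|\hat\Phi|^2}{\lambda^2}\Big)
&=(\rho\eta u+v\omega^2)^2-u^2(\rho\eta-\omega^2)^2-(u^2-d^2)(\rho+\eta)^2\omega^2\\
&=(v^2-u^2)\,\omega^2(\omega^2+\rho^2).
\end{aligned}
$$
Since $v-u=(1-2p)(\eta-\rho)$, this proves (b) and the strictness claim.

**Case $1/2<p<1$.** Set
$$
\Phi(\tau)=\begin{cases}\lambda^2\Big(pe^{\rho\tau}-\dfrac{(1-p)^2}{p}e^{\eta\tau}\Big),&\tau<\tau_*,\\[2mm] H(\tau),&\tau\ge\tau_*.\end{cases} \tag{9}
$$
Write $m=\frac{\kappa-\rho}{\kappa+\rho}$ and $n=\frac{\eta-\kappa}{\eta+\kappa}$. By (6), the rational function $\hat G$ vanishes at $\omega=\pm i\kappa$, which means
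$$
\frac{p\rho}{\kappa^2-\rho^2}=\frac{(1-p)\eta}{\eta^2-\kappa^2}.
$$
This relation and the definition of $\tau_*$ give
$$
p\Big(\frac1m-m\Big)=(1-p)\Big(\frac1n-n\Big)=:c_0>0,\qquad \frac{1-p}{n}=\frac pm\,e^{-(\eta-\rho)\tau_*}. \tag{10}
$$
By $\lambda=me^{-\rho\tau_*}$ and the second identity in (10), formula (9) reads
$$
\lambda^{-1}\Phi(\tau_*+y)=\begin{cases}pm\,e^{\rho y}-(1-p)n\,e^{\eta y},&y<0,\\[1mm] \dfrac pm\,e^{-\rho y}-\dfrac{1-p}n\,e^{-\eta y},&y\ge0.\end{cases} \tag{11}
$$
The first identity in (10) shows that $\Phi$ is continuous.

With $z=i\omega$, the Fourier transform of (11) in the variable $y$ is
$$
\frac{pm}{\rho-z}+\frac{p/m}{\rho+z}-\frac{(1-p)n}{\eta-z}-\frac{(1-p)/n}{\eta+z}.
$$
This is the partial fraction expansion of
$$
\frac{\kappa-z}{\kappa+z}\Big(\frac p{\rho-z}+\frac p{\rho+z}+\frac{1-p}{\eta-z}+\frac{1-p}{\eta+z}\Big).
$$
Indeed, the bracket equals $\hat G$ and vanishes at $z=-\kappa$, so there is no pole at that point. This proves (7) and hence (b).

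It remains to check (a). For negative arguments it follows from (9), because $0\le(1-p)^2/p\le p$. For $\tau\ge\tau_*$ there is nothing to prove. For $0\le\tau\le\tau_*$, the upper bound follows from
$$
\Phi(\tau)\le p\lambda^2e^{\rho\tau}\le pm^2e^{-\rho\tau}\le G(\tau).
$$
For the lower bound, put $\tau=\tau_*-y$ with $0\le y\le\tau_*$. The second line of (11) represents $H/\lambda$ on all of $[0,\infty)$. Subtracting it from the first line and using (10), we obtain
$$
\Phi(\tau)-H(\tau)=\lambda c_0\big(\varphi(\eta)-\varphi(\rho)\big),\qquad
\varphi(a)=\cosh(ay)+\frac{\kappa^2+a^2}{2\kappa}\cdot\frac{\sinh(ay)}{a}.
$$
The function $\varphi$ is nondecreasing on $(0,\infty)$, so $\Phi(\tau)\ge H(\tau)$.

**Case $p=1$.** The quantities $\kappa,\tau_*,\lambda$ and the function (9) depend continuously on $p$. Let $p\uparrow1$ in (a), (c) and (7). The resulting $\Phi$ is continuous, because $\lambda^2e^{\rho\tau_*}=H(\tau_*)$ in the limit. ∎

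## 5 Manipulation strategies

*Proof of Theorem 3.1(ii).* By Lemma 2.3(b) and (c), it suffices to find a smooth profile with values in $[1,R]$ and a compactly supported deterministic strategy with $J_K<0$. We may shift the time origin.

**Case $p>1/2$: pump, pause, dump.** Let $K$ be smooth and nonincreasing, equal to $R$ on $(-\infty,0]$ and to $1$ on $[\tau_*,\infty)$. Consider
$$
\mu_0(ds)=e^{\kappa s}1_{\{s<0\}}\,ds,\qquad \nu_0(dt)=e^{-\kappa(t-\tau_*)}1_{\{t>\tau_*\}}\,dt .
$$
Their transforms are $1/(\kappa-i\omega)$ and $e^{-i\omega\tau_*}/(\kappa+i\omega)$. Hence
$$
\langle\mu_0,\mu_0\rangle_G=\langle\nu_0,\nu_0\rangle_G=\frac1{2\pi}\int\frac{\hat G(\omega)}{\kappa^2+\omega^2}\,d\omega=:E>0 .
$$
Every sale follows every purchase by at least $\tau_*$. By Lemma 4.2(c), (5) and (7),
$$
\langle\mu_0,\nu_0\rangle_H=\langle\mu_0,\nu_0\rangle_\Phi=\lambda E.
$$
Therefore
$$
J_K(\mu_0,R\lambda\,\nu_0)=E\Big(\frac R2+\frac{R^2\lambda^2}2-R^2\lambda^2\Big)=\frac{ER}2\Big(1-\frac R{R_*}\Big)<0. \tag{12}
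$$
The inequality persists when both measures are cut off outside a large interval.

**Case $p\le1/2$: wash trades.** On $[0,L]$, buy $\varepsilon$ shares at the times $j\varepsilon$ and sell $y\varepsilon$ shares at the times $(j+\frac12)\varepsilon$. Let $K$ be smooth with values in $[1,R]$, equal to $R$ at the purchase times and to $1$ at the sale times. The cost is a Riemann sum, and
$$
\lim_{L\to\infty}\lim_{\varepsilon\to0}\frac{J_K}{L}=(R+y^2)\int_0^\infty G(\tau)\,d\tau-y(R+1)\int_0^\infty H(\tau)\,d\tau. \tag{13}
$$
The ratio of the first integral to the second is $u/d$. Thus (13) is negative for some $y>0$ exactly when $R^{1/2}+R^{-1/2}>2u/d$. By (8), this means $R>R_*$. ∎

*Proof of Proposition 3.2.* (i) Calculation (12) also applies when $K$ jumps from $R$ to $1$ at time $0$. It covers $p=1/2$ by continuity in $p$.

(ii) Let $K$ jump from $k_1$ to $k_2$ at time $0$. Let $\zeta_1,\zeta_2$ be the restrictions of $\mu-\nu$ to the two periods, and write $\|\zeta\|^2=\langle\zeta,\zeta\rangle_G$. Since $H\le G$,
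$$
2J_K\ge k_1\|\zeta_1\|^2+k_2\|\zeta_2\|^2+2k_1\langle\zeta_1,\zeta_2\rangle_H. \tag{14}
$$
For measures on $(-\infty,0]$ and $[0,\infty)$ respectively, the bilinear form $\langle\zeta_1,\zeta_2\rangle_H$ equals $\langle\zeta_1,\zeta_2\rangle_\Phi$, so it is bounded with respect to $\|\cdot\|$. It has rank at most two, because $H$ is a combination of two exponentials.

Pass to the closures of the two spaces of Fourier transforms in $L^2(\hat G\,d\omega/2\pi)$. There the form attains its norm $\lambda_1>0$ at unit vectors $f_1,f_2$. Since $|\hat\Phi|<\lambda\hat G$ almost everywhere,
$$
\lambda_1\le\frac1{2\pi}\int|\hat\Phi|\,|f_1|\,|f_2|\,d\omega<\lambda .
$$
The right-hand side of (14) is nonnegative whenever $k_1/k_2\le\lambda_1^{-2}$. So we can take $R_1=\lambda_1^{-2}$. ∎

## 6 Trends and random liquidity

Theorem 4.1 holds pathwise and on every initial interval. Consequently only increases in depth matter, and they matter only in expectation. For $g<2\rho$, put
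$$
R_*(g)=R_*\big(p,\ \rho-g/2,\ \eta-g/2\big).
$$

**Theorem 6.1 (Liquidity around a trend).** Let $g<2\rho$.

(i) There is no price manipulation if $K$ is deterministic and
$$
K_s\le R_*(g)\,e^{g(t-s)}K_t\qquad\text{for all }s<t. \tag{15}
$$

(ii) Let $K$ be progressively measurable, with deterministic positive upper and lower bounds. There is no price manipulation if some càdlàg supermartingale $S$ satisfies, almost surely,
$$
\frac{e^{-gt}}{K_t}\le S_t\le R_*(g)\,\frac{e^{-gt}}{K_t}\qquad\text{for all }t\in[0,T].
$$

(iii) For $0\le g<2\rho$, statement (i) becomes false if $R_*(g)$ is replaced by any larger constant.

*Proof.* Replacing $(\rho,\eta)$ by $(\rho-g/2,\eta-g/2)$ multiplies $G$ and $H$ by $e^{g|\tau|/2}$. Form the measure $C$ from these new kernels and from
$$
\alpha(dt)=e^{gt/2}K_t\,\mu(dt),\qquad \beta(dt)=e^{gt/2}K_t\,\nu(dt).
$$
With $w_t=e^{-gt}/K_t$, formula (3) gives $J_K=\int w\,dC$. By Theorem 4.1, the signed measure $Z=C^+/R_*(g)-C^-$ is nonnegative on all initial intervals. Whenever $w\le S\le R_*(g)w$, we have
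$$
J_K\ge\int S\,dZ .
$$

For (i), take $S_t=\sup_{t'\ge t}w_{t'}$, which satisfies these bounds by (15). The sets $\{S>y\}$ are initial intervals, so $\int S\,dZ=\int_0^\infty Z(\{S>y\})\,dy\ge0$.

For (ii), the process $Z_t=Z([0,t])$ is adapted, càdlàg and nonnegative, and its total variation is bounded. Integration by parts gives
$$
\int_{[0,T]}S\,dZ=S_TZ_T-\int_{(0,T]}Z_{t-}\,dS_t .
$$
Since $S$ is a bounded nonnegative supermartingale, the right-hand side has nonnegative expectation. In both cases Lemma 2.3(a) applies.

For (iii), let $R>R_*(g)$. Section 5, applied with the new rates, gives a profile $\tilde K$ with values in $[1,R]$ and a strategy $(\tilde\mu,\tilde\nu)$ of negative cost. Put $K_t=e^{-gt}\tilde K_t$ and $(\mu,\nu)=e^{gt/2}(\tilde\mu,\tilde\nu)$. This strategy has the same negative cost under the original rates. The profile $K$ is bounded on $[0,\infty)$ and satisfies (15) with the constant $R$. Apply Lemma 2.3(c) and (b). ∎

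As $g\uparrow2\rho$, we have $R_*(g)\to1$. Condition (15) then turns into the zero spread condition $K'+2\rho K\ge0$ of FSU. The next result shows that the rate $2\rho$ cannot be exceeded for long.

**Corollary 6.2 (Sustained growth of depth).** Let $\gamma=0$ and $K_t=e^{-gt}$. For any $p\in(0,1]$ and $\eta>\rho$, price manipulation occurs on some horizon if and only if $g>2\rho$.

*Proof.* For $g<2\rho$, the proof of Theorem 6.1(i) gives $J_K\ge0$. The case $g=2\rho$ follows by continuity. For $g>2\rho$, buy one share at time $0$ and sell $e^{g\tau}H(\tau)$ shares at time $\tau$. The cost is $\frac12\big(1-e^{g\tau}H(\tau)^2\big)$, which is negative for large $\tau$. Apply Lemma 2.3(c) and (b). ∎

In the dynamic spread model no value of $g$ allows manipulation. That immunity is therefore lost as soon as $\eta$ exceeds $\rho$.

## 7 Transaction-triggered price manipulation

In this section $p=1$, so the pure buying problem is the one solved by FSU and by Bank and Fruth (2014). We ask when their strategies remain optimal once selling is allowed.

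Let $r=\eta/\rho$. The function
$$
f(t)=e^{-rt}(r\cosh t+\sinh t)=\tfrac{r+1}2e^{-(r-1)t}+\tfrac{r-1}2e^{-(r+1)t}
$$
decreases strictly from $r$ to $0$ on $[0,\infty)$. Let $b>0$ be the solution of $f(b)=1$, and put
$$
\Lambda=\frac{r^2-1}{r}\,e^{-rb}.
$$
Then
$$
\frac1\Lambda=\frac{r(r\cosh b+\sinh b)}{r^2-1}\ge\cosh b+\frac br>1. \tag{16}
$$

**Theorem 7.1 (When selling cannot help a buyer).** Let $p=1$.

(i) If $K$ is continuous and $\sup K/\inf K\le1/\Lambda$, there is no transaction-triggered price manipulation.

(ii) For every $R>2/\Lambda-1$, there are a horizon and a continuous profile with $\sup K/\inf K=R$ that admits transaction-triggered price manipulation.

The critical ratio thus exceeds $1$ by an amount between $1/\Lambda-1$ and $2(1/\Lambda-1)$. We have not determined it exactly.

We rescale time so that $\rho=1$. Then $G(t)=e^{-|t|}$ and $H(t)=e^{-|t|}-e^{-r|t|}$.

**Lemma 7.2 (A majorant of the cross kernel).** The measure $\sigma(dt)=\frac{r^2-1}2e^{-r|t|}1_{\{|t|\ge b\}}\,dt$ has mass $\Lambda$. It satisfies $G*\sigma\ge H$, with equality for $|t|\ge b$.

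*Proof.* The mass is found by integration. For $t>0$ we have $H'(t)\cosh t-H(t)\sinh t=f(t)-1$. Hence $H(t)/\cosh t$ increases on $[0,b]$ and has derivative zero at $b$.

Let $V(t)=H(b)\cosh t/\cosh b$ for $|t|\le b$, and let $V=H$ elsewhere. Then $V\ge H$, the function $V$ is continuously differentiable, and $V-V''=2\sigma$. Since $V$ is bounded and $G-G''=2\delta_0$, it follows that $V=G*\sigma$. ∎

*Proof of Theorem 7.1.* For $F\in\{G,H\}$, write $F_K\mu(t)=\int K_{s\wedge t}F(t-s)\,\mu(ds)$.

(i) Normalize $K$ so that $1\le K\le R$, and assume first that $R\Lambda<1$.

Let $\mu\ne0$ have finite support. The function $G*\mu$ is convex between consecutive atoms and monotone outside them, so it attains its maximum at an atom. By Lemma 7.2, for every $t$,
$$
H_K\mu(t)\le R\,(H*\mu)(t)\le R\,(\sigma*G*\mu)(t)\le R\Lambda\max_{\operatorname{supp}\mu}G_K\mu. \tag{17}
$$

Fix $x\ge0$, a finite grid, and an upper bound on total sales. The resulting set of strategies is compact, so $J_K$ has a minimizer $(\mu,\nu)$ on it. Suppose that $\nu\ne0$, and hence $\mu\ne0$. Choose $s\in\operatorname{supp}\mu$ to maximize $G_K\mu$ and $t\in\operatorname{supp}\nu$ to maximize $G_K\nu$. Call the two maxima $a$ and $a'$.

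Reduce both $\mu(\{s\})$ and $\nu(\{t\})$ by the same small amount. This is feasible, and by (17) it lowers $J_K$ at the rate
$$
a-H_K\nu(s)+a'-H_K\mu(t)\ge(1-R\Lambda)(a+a')>0 .
$$
This contradicts minimality, so $\nu=0$.

We have shown that $J_K\ge U_K(x)$ for finitely supported strategies. The kernels in $J_K$ are continuous, so weak approximation with unchanged masses extends the inequality to all deterministic strategies. If $R\Lambda=1$, apply it to the profile $K^\theta$ and let $\theta\uparrow1$. Lemma 2.3(a) completes the proof of (i).

(ii) We work on $[-L,L]$ with $L>b$. Let
$$
\mu_L=\tfrac12\,1_{\{b\le|t|\le L\}}\,dt+\tfrac12\tanh b\,(\delta_{-b}+\delta_b)+\tfrac12(\delta_{-L}+\delta_L).
$$
Applying $1-d^2/dt^2$, one checks that $G*\mu_L$ equals $\cosh t/\cosh b$ for $|t|\le b$, equals $1$ for $b\le|t|\le L$, and equals $e^{L-|t|}$ otherwise. By Lemma 7.2,
$$
\int H\,d\mu_L=\int (G*\mu_L)\,d\sigma\longrightarrow\Lambda\qquad(L\to\infty). \tag{18}
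$$

Next we find a profile for which $\mu_L$ is the best pure buying strategy. Let $K^\circ_t=2e^{-t}\cosh b-e^{-2t}$ on $[-b,b]$, and let $K^\circ=1$ elsewhere. This function is continuous, and $1\le K^\circ\le\cosh^2b$. For $|t|<b$,
$$
G_{K^\circ}\mu_L(t)=\frac{e^{-t}+K_t^\circ e^{t}}{2\cosh b}=1,
$$
so $G_{K^\circ}\mu_L=1$ on all of $[-L,L]$. The function $\psi(t)=e^{2t}K_t^\circ$ is positive and nondecreasing. Hence the kernel
$$
K^\circ_{s\wedge t}G(t-s)=e^{-s}e^{-t}\psi(s\wedge t)
$$
is positive semidefinite. It follows that $\mu_L$ minimizes $J_{K^\circ}(\cdot,0)$ among measures of the same mass. The same is then true for every $K\ge K^\circ$ that equals $1$ outside $(-b,b)$, since such a change leaves the cost of $\mu_L$ unchanged and lowers the cost of no competitor.

We claim that $\cosh^2b<R$. From $e^{rb}\le re^b$ we get $b\le\frac{\log r}{r-1}\le r^{-1/2}\le1$. Thus $(\cosh b-1)^2\le b^4\le b/r$, and (16) gives
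$$
\cosh^2b\le2\cosh b-1+\frac br\le\frac2\Lambda-1<R.
$$
We can therefore choose a continuous $K$ with $K^\circ\le K\le R$, with $K_0=R$, and with $K=1$ outside $(-b,b)$.

Now modify $\mu_L$ by selling $\varepsilon$ shares at time $0$ and buying $\varepsilon$ more at time $L$. The derivative of $J_K$ at $\varepsilon=0$ is
$$
G_K\mu_L(L)-H_K\mu_L(0)=1-\frac{1+R}2\int H\,d\mu_L .
$$
By (18), this is negative for large $L$. Apply Lemma 2.3(b). ∎

## 8 Examples

**Example 8.1 (Size of the thresholds).** The table gives rounded values of the critical ratios from Theorems 3.1 and 7.1.

| $\eta/\rho$ | 2 | 3 | 5 | 10 |
|---|---|---|---|---|
| $R_*$ for $p=1/2$ | 33.97 | 13.93 | 6.85 | 3.71 |
| $R_*$ for $p=1$ | 11.39 | 5.33 | 3.02 | 1.91 |
| $1/\Lambda$ | 1.88 | 1.41 | 1.18 | 1.06 |
| $2/\Lambda-1$ | 2.75 | 1.81 | 1.36 | 1.12 |

For instance, let $\gamma=0$, $p=1$ and $\eta=10\rho$. A doubling of depth during a short pause can then be exploited by a round trip. Fluctuations within a factor of $1.9$ never can, although they may make intermediate sales attractive to a buyer.

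For $p=1$ and $r=\eta/\rho$, formula (2) gives $R_*\sim4/(r-1)^2$ as $r\downarrow1$ and $R_*-1\sim2(\log r)/r$ as $r\to\infty$. These limits join the two models of FSU.

**Example 8.2 (Completely monotone decay).** Let $\gamma=0$ and $r>1$. Let $F(\tau)=\int e^{-\rho|\tau|}\,\pi(d\rho)$ for a probability measure $\pi$ on $(0,\infty)$. This includes the power laws $(1+|\tau|)^{-a}$ with $a>0$. Take
$$
G(\tau)=pF(\tau)+(1-p)F(r\tau),\qquad H(\tau)=p\big(F(\tau)-F(r\tau)\big).
$$
Then $J_K$ is the $\pi$-average of the functionals with rates $(\rho,r\rho)$, and all of these have the same critical ratio $R_*(p,1,r)$. So there is no price manipulation if $\sup K/\inf K\le R_*(p,1,r)$.

If $p\le1/2$ and $F$ is integrable, this bound is sharp. Indeed, Lemma 2.3(c) and (13) remain valid, and the ratio of the two integrals in (13) does not depend on $F$. In this range the critical ratio is the same for every such decay shape.

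## 9 Conclusion

A spread that closes faster than the price reverts protects an order book against bounded changes in liquidity, and (2) gives the exact bound. The most dangerous pattern depends on which quote closes most of the spread. It is a single rise in depth if the opposite quote does, and rapid oscillation if the traded quote does.

Our thresholds are sharp over classes of profiles, and a particular profile may exceed them and still be safe. An exact criterion for an individual profile remains open, as does the exact threshold for transaction-triggered manipulation.
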